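\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{{\bf X}}\newcommand{\bP}{{\bf P}}\newcommand{\M}{{\bf M}}
\newcommand{\bH}{{\bf H}}\newcommand{\I}{{\bf I}}\newcommand{\D}{{\bf D}}
\newcommand{\W}{{\bf W}}\newcommand{\x}{{\bf x}}\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}\newcommand{\g}{{\bf g}}\newcommand{\z}{{\bf z}}
\newcommand{\br}{{\bf r}}\newcommand{\bv}{{\bf v}}\newcommand{\bu}{{\bf u}}
\newcommand{\ba}{{\bf a}}\newcommand{\bb}{{\bf b}}\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}\newcommand{\bs}{{\bf s}}\newcommand{\one}{{\bf 1}}
\newcommand{\Prob}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}\newcommand{\supp}{\operatorname{supp}}

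\title{Noise Statistics Oblivious Outlier Support Recovery\\ at the Optimal Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider locating $k$ outliers among $n$ observations of a linear model with $p$ predictors, when neither $k$ nor the inlier variance $\sigma^2$ is known. The guarantee of Kallummil and Kalyani for RRT-GARD needs outliers of size $\sigma\sqrt n$ and a design whose principal angle constant satisfies $\delta_k^2<1/(2\sqrt k)$. This article gives a polynomial time, noise statistics oblivious algorithm that needs only outliers of order $\sigma\sqrt{\log n}$ and $\delta_k^2$ bounded away from $1/2$. No algorithm can relax the constant $1/2$. If the design condition holds at order $K=k+\lceil\log n\rceil$, outliers of size $(1+\epsilon)\sigma\nu(\sqrt{2\log n}+\sqrt{2\log k})$ suffice for large $n$, where $\nu\le(1-\delta_K^2)^{-1/2}$ is an explicit leverage factor. For every design, recovery is impossible below the same expression with $\nu=(1-p/n)^{-1/2}$ and $1-\epsilon$ in place of $1+\epsilon$. The two bounds always agree within a factor $\sqrt2$. They agree exactly for all admissible designs with vanishing leverages, even with a constant fraction of outliers, and for Gaussian designs with $p/n\to\gamma<1/2$ and $k=o(n)$.
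\end{abstract}

\section{Introduction}
A few grossly wrong responses can ruin a least squares (LS) fit. If their positions can be found exactly, they can be deleted, and LS on the remaining data performs as well as an oracle. This article asks how well spread the design must be, and how large the outliers must be, for the positions to be found efficiently without any knowledge of the noise statistics.

\subsection{Notations used in this article}
We write $[n]=\{1,\dots,n\}$, $\ell=\log n$ and $x_+=\max(x,0)$. For $T\subseteq[n]$, $T^c$ is its complement, $\one_T$ its indicator vector and $\I_T=\operatorname{diag}(\one_T)$. The subvector of $\bv$ on $T$ is $\bv_T$. The rows of $\X$ are $\x_i^\top$, those indexed by $T$ form $\X_T$, and $\bP_{TT'}$ is the block of a square matrix $\bP$ with rows $T$ and columns $T'$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\bv\|_0=|\supp(\bv)|$. Throughout, $\bP$ is the orthogonal projection onto $\spn(\X)$ and $\M=\I-\bP$.

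\subsection{Linear regression models with sparse outliers}
The observations are
\begin{equation}\label{model}
\y=\X\bm\beta+\w+\g,\qquad \w\sim\mathcal N({\bf 0},\sigma^2\I).
\end{equation}
The design $\X\in\R^{n\times p}$ is deterministic and has rank $p\ge1$. The outlier vector $\g$ may depend on $\X$ and $\bm\beta$ in any way, but not on $\w$. Put $S=\supp(\g)$, $k=|S|$ and $g_{\min}=\min_{i\in S}|g_i|$. The task is to recover $S$ from $(\y,\X)$. The relevant scale for the outliers turns out to be
\[
\lambda_{n,k}=\sqrt{2\log n}+\sqrt{2\log k}.
\]

\subsection{Prior art on outlier support recovery}
Most results on (\ref{model}) bound the error in $\bm\beta$; see for example \cite{CT,BJK,MNW}. Results about $S$ fall into two groups.

The first group treats (\ref{model}) directly. It includes the greedy algorithm for robust de-noising (GARD) \cite{GARD} and Lasso type methods, which recover $S$ for Gaussian designs \cite{NT} or under a mutual incoherence condition \cite{ZZL}. False discovery rates are studied in \cite{VGGB}. These works do not determine the exact outlier size needed for recovery.

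The second group concerns sparse regression, to which (\ref{model}) is related through $\M\y=\M\g+\M\w$. Without predictors, the exact recovery threshold is $\sigma\lambda_{n,k}$ to first order \cite{BNST}. For random designs, efficient methods reach the optimal order \cite{NdT,CLTZ}. For deterministic designs, the iterative hard thresholding of Ndaoud \cite{Nd} assumes a small restricted isometry constant of order $3k$, and its sharp results assume that this constant tends to zero. Graphlet screening \cite{JZZ} attains sharp phase diagrams with non-vanishing correlations, for sparse Gram matrices and rare, randomly placed signals.

\subsection{Availability of noise statistics}
Kallummil and Kalyani \cite{KK} removed the need to know $\sigma^2$ or $k$ from GARD by residual ratio thresholding (RRT). Their guarantee is recalled in Section II. The closest later result is that of Zhang, Zhu and Loh \cite{ZZL}, who tune the Lasso without $\sigma^2$ and reach the order $\sigma\sqrt{\log n}$ for suitable designs. They assume mutual incoherence, a nearly isotropic design, $n\gtrsim p^2$ and an upper bound on $\|\g\|_\infty$. The methods of \cite{NdT,Nd} also adapt to noise level and sparsity, within the design classes described above.

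\subsection{Contribution of this article}
We propose an algorithm called RRT-FIRM and improve the main theorem of \cite{KK} in both of its hypotheses. The design condition is relaxed to $\delta_k^2\le1/2-\eta$ for any fixed $\eta>0$, which is the best possible condition on $\delta_k$. The required outlier size falls from order $\sigma\sqrt n$ to $\sigma\lambda_{n,k}$ times a leverage factor below $\sqrt2$, and we prove a converse for every design. To our knowledge, this is the first sharp threshold for outlier support recovery that covers deterministic designs and supports with non-vanishing $\delta_k$, even among methods that know $\sigma^2$ and $k$. It uses no mutual incoherence, no sparsity of the Gram matrix and no bound on the dynamic range of $\g$.

\subsection{Organization of this article}
Section II recalls the guarantee for GARD and explains why a different algorithm is needed. Section III studies thresholded residuals, Section IV defines RRT-FIRM and Section V gives the main theorems. The longer proofs are in the appendices.

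\section{GARD and the limits of its guarantee}
\subsection{The design condition}
\noindent{\bf Definition 1:} For $T\subseteq[n]$ let
\[
\delta(T)^2=\|\bP_{TT}\|=\max_{{\bf0}\ne\bv\in\spn(\X)}\frac{\|\bv_T\|^2}{\|\bv\|^2},
\qquad \delta_m=\max_{|T|\le m}\delta(T).
\]
Thus $\delta_m$ is the cosine of the smallest angle between $\spn(\X)$ and an $m$ dimensional coordinate subspace.\footnote{This is the constant of \cite{GARD}. Definition 1 of \cite{KK} prints a minimum over $T$ where the maximum is meant.} We use the following immediate facts freely:
\begin{itemize}
\item $\delta(T\cup T')^2\le\delta(T)^2+\delta(T')^2$;
\item $\|\bP\bu\|\le\delta(T)\|\bu\|$ if $\supp(\bu)\subseteq T$;
\item $\X_{T^c}^\top\X_{T^c}\succeq(1-\delta(T)^2)\X^\top\X$;
\item $\delta_m^2\le(m/K)\delta_K^2$ for $m\ge K$ (keep the $K$ largest of $m$ entries).
\end{itemize}
Our assumption on the design is
\begin{equation}\label{design}
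\delta_K^2\le\tfrac12-\eta,\qquad K\ge\max(k,1),\quad 0<\eta<\tfrac12 .
\end{equation}
It supplies dual certificates of the kind used in \cite{CT}.

\begin{lemma}\label{lem:cert}
Under (\ref{design}), $p<n/2$ and $K\le(n-p)/2$. For each $\bs\in\{\pm1\}^S$ there is $\ba^{\bs}\in\R^n$ with
\[
\X^\top\ba^{\bs}={\bf0},\quad \ba^{\bs}_S=\bs,\quad
\|\ba^{\bs}_{S^c}\|_\infty\le1-2\eta,\quad\|\ba^{\bs}_{S^c}\|^2\le K .
\]
\end{lemma}
\begin{proof}The proof is in Appendix A.\end{proof}
We fix one such vector for each $\bs$.

\subsection{Exact outlier support recovery using GARD}
GARD repeatedly deletes the observation with the largest absolute LS residual, and RRT-GARD selects one of the resulting nested sets. Theorem 3 of \cite{KK} states that the selected set is $S$ with probability at least $1-\alpha-1/n$. Its hypotheses include
\begin{equation}\label{old}
\delta_k^2<\frac{g_{\min}}{2\|\g\|},\qquad
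g_{\min}-2\delta_k^2\|\g\|>(2+\sqrt6)\,\sigma\sqrt{n+2\sqrt{n\log n}} .
\end{equation}
The first inequality forces $\delta_k^2<1/(2\sqrt k)$. Since $\delta_k^2\ge\max(k,p)/n$, it can hold only if $k<(n/2)^{2/3}$ and $p<n/(2\sqrt k)$. A better stopping rule cannot remove the factor $1/\sqrt k$.

\begin{proposition}\label{prop:gard}
For $k\ge4$ and $n\ge k^{3/2}$ there are a design with $\delta_{2k}^2\le3/\sqrt k$ and $k$ equal outliers such that, with probability tending to one as $\sigma\to0$, no set on the GARD path equals $S$.
\end{proposition}
\begin{proof}
Let $\X$ be a single column. Its first entry is $\sqrt k$, its entries on $S=\{2,\dots,k+1\}$ are one, and the others lie in $[0,1]$ and bring its squared norm to $k^{3/2}$. Then $\delta_{2k}^2\le3k/k^{3/2}$. For $\g=\one_S$ we have $\M\g=\g-\X/\sqrt k$. Its first entry is $-1$ and all others are smaller in magnitude. So GARD first deletes an inlier, which stays in every later set.
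\end{proof}
In this example $\|\M_{\{1\}S}\M_{SS}^{-1}\|_1=(1-k^{-1/2})^{-1}>1$, so the mutual incoherence condition of \cite{ZZL} fails as well.

\section{Properties of thresholded residuals}
\subsection{Firm thresholding iterations}
Let $\br^0$ be the residual of a least absolute deviation (LAD) fit of $\y$ on $\X$. Let $\hat\sigma$ be its $\lceil3(n-p)/4\rceil$th largest absolute entry, rounded up to an integer power of two.

\begin{lemma}\label{lem:lad}
There is an absolute constant $c_0>0$ such that, under (\ref{design}), with probability at least $1-e^{-n}$,
\begin{equation}\label{init}
\|\br^0-\g-\w\|\le6n\sigma/\eta
\end{equation}
and $c_0\sigma\le\hat\sigma\le120\sigma/\eta$.
\end{lemma}
\begin{proof}The proof is in Appendix A.\end{proof}

For $0<\zeta<1$, the firm thresholding function \cite{GB} is
\[
\Theta_t(x)=\operatorname{sign}(x)\min\{|x|,(1+\zeta)(|x|-t)_+\}.
\]
It is odd and $(1+\zeta)$-Lipschitz. It vanishes for $|x|\le t$, equals $x$ for $|x|\ge2t/\zeta$, and satisfies $|\Theta_t(x)-x|\le t$. Given $\tau>0$, put
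\[
N_1=\lceil2\zeta^{-1}\log(n/\zeta)\rceil,\qquad N=3N_1,\qquad
\tau_m=\tau\max\{1,n(1-\zeta)^m\},
\]
so that $\tau_m=\tau$ for $m\ge N_1$. Applying $\Theta$ entrywise, iterate
\begin{equation}\label{iter}
\br^{m+1}=\M\y+\bP\,\Theta_{\tau_m}(\br^m).
\end{equation}
This is the IPOD iteration of She and Owen \cite{SO}, with a geometric threshold schedule as in \cite{Nd}.

\subsection{Concept of oracle residual}
\noindent{\bf Definition 2:} Let $\Theta^*_t$ act as the identity on $S$ and as $\Theta_t$ on $S^c$. The oracle residuals and their exceedance sets are
\[
\z^0=\w,\qquad \z^{m+1}=\M\w+\bP\,\Theta^*_{\tau_m}(\z^m),\qquad
R_m=\{j\notin S:|z^m_j|>\zeta\tau\}.
\]
For fixed $\tau$, each $\z^m$ is an odd function of $\w$ that does not involve the outlier values. The following deterministic lemma shows that $\br^N-\g$ is almost equal to $\z^N$.

\begin{lemma}\label{lem:track}
Assume (\ref{design}), (\ref{init}), $\tau\ge\sigma$, $\zeta\le\eta^5/400$ and the following.\\
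C1). $\delta(R_m)^2\le1/2$ and $\|\ba^{\bs}_{R_m}\|\le\zeta\sqrt K$ for all $\bs$ and all $m\le N$.\\
C2). $|g_i+z_i^m|\ge3\tau/\zeta$ for all $i\in S$ and $2N_1\le m\le N$.\\
Then $\|\br^N-\g-\z^N\|\le\zeta\tau/n$.
\end{lemma}
\begin{proof}The proof is in Appendix B.\end{proof}

\subsection{Behaviour of the oracle residual}
For a set $U$ with $\delta(U)<1$ and $|U|<n-p$, and for $i\in U$, define
\[
\nu_i(U)^2=1+\x_i^\top(\X_{U^c}^\top\X_{U^c})^{-1}\x_i,\qquad
s(U)^2=\frac{\min_{\bb}\|\y_{U^c}-\X_{U^c}\bb\|^2}{n-p-|U|}.
\]
Let (\ref{design}) hold with $K=k+\lceil\ell\rceil$. For $i\in S$ put $\bar\nu_i=\max\{\nu_i(U):U\supseteq S,\ |U|\le K\}$. By the Woodbury identity, $\nu_i(U)^2$ is a diagonal entry of $\M_{UU}^{-1}$. Hence
\begin{equation}\label{nubound}
1\le\bar\nu_i^2\le\min\Big\{\frac1{1-\delta_K^2},\ 1+2P_{ii}\Big\}<2 .
\end{equation}

To obtain a sharp constant we take $\tau$ far below $\sigma\sqrt\ell$. Then $R_m$ may contain $n^{1-o(1)}$ inliers, many more than (\ref{design}) controls. The key fact is that sets selected by the noise are nevertheless well conditioned.

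\begin{lemma}\label{lem:oracle}
Assume (\ref{design}) with $K=k+\lceil\ell\rceil$. Let $\zeta=\ell^{-1/16}$, and let $\tau$ be deterministic with $c_0\le\tau/(\sigma\ell^{1/4})\le120/\eta$. There are $C$ and $n_0$, depending only on $\eta$, such that for $n\ge n_0$ the following hold with probability at least $1-3\exp(-\ell^{0.7})$.

Condition C1 holds, and $\|\z^m-\z^N\|\le\sigma/n$ for $2N_1\le m\le N$. Every $U=S\cup E$ with $\{j\notin S:|z_j^N|>\tau\}\subseteq E\subseteq R_N$ satisfies:\\
a). $\delta(U)^2\le1-\eta$, $|U|<n-p$ and $|s(U)/\sigma-1|\le1/\ell$.\\
b). $|z^N_j|\le\sigma\nu_j(U)(\sqrt{2\ell}+C\ell^{0.35})$ for all $j\in E$.\\
c). $|z^N_i|\le\sigma\bar\nu_i(\sqrt{2\log k}+C\ell^{0.35})$ and $\nu_i(U)\le\bar\nu_i+1/\ell$ for all $i\in S$.
\end{lemma}
\begin{proof}The proof is in Appendix C.\end{proof}

\section{Residual ratio threshold based firm thresholding}
Lemmas \ref{lem:track} and \ref{lem:oracle} suggest screening at a low level and then testing each survivor. The resulting algorithm is given in Table \ref{tab}. Its last step is a version of the classical studentized residual test. If $\delta(U)=1$ or $|U|\ge n-p$, it returns the empty set.

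\begin{table}[h]\centering
\begin{tabular}{|l|}\hline
{\bf Input:} $\y$, $\X$ and parameters $(\zeta,\rho,\Gamma)$.\\
{\bf Step 1:} Compute $\br^0$ and $\hat\sigma$ from a LAD fit. Set $\tau=\rho\hat\sigma$.\\
{\bf Step 2:} Compute $\br^N$ by (\ref{iter}). Set $U=\{i:|r_i^N|>\tau/2\}$.\\
{\bf Step 3:} For $i\in U$ compute the residual ratio $RR_i=|r^N_i|/(\nu_i(U)s(U))$.\\
{\bf Output:} $\hat S=\{i\in U:RR_i>\Gamma\}$ and the LS estimate of $\bm\beta$ from the rows outside $\hat S$.\\ \hline
\end{tabular}
\caption{RRT-FIRM}\label{tab}
\end{table}

The default parameters depend on $n$ alone:
\begin{equation}\label{default}
\zeta=\ell^{-1/16},\qquad\rho=\ell^{1/4},\qquad\Gamma=(1+\zeta)\sqrt{2\ell}.
\end{equation}

\subsection{Computational complexity of RRT-FIRM}
Step 1 is one linear program. The rest consists of two QR decompositions and $N$ iterations of cost $O(np)$. With (\ref{default}), this is $O(np^2+np\log^2n)$ operations beyond the LAD fit.

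\section{Theoretical analysis of RRT-FIRM}
We begin with a guarantee that holds at every sample size.

\begin{theorem}\label{thm:finite}
For each $\eta\in(0,1/2)$ there are constants $\rho_\eta$ and $C_\eta$ with the following property. Let $k\ge1$, $0<\alpha<1$,
\[
\delta_k^2\le\tfrac12-\eta\qquad\text{and}\qquad g_{\min}\ge C_\eta\sigma\sqrt{\log(n/\alpha)} .
\]
Then RRT-FIRM with $\zeta=\eta^5/400$, $\rho=\rho_\eta\sqrt{\log(n/\alpha)}$ and $\Gamma=0$ returns $S$ with probability at least $1-\alpha-e^{-n}$.
\end{theorem}
\begin{proof}The proof is in Appendix D.\end{proof}

For $k\ge2$, fixed $\alpha$ and large $n$, (\ref{old}) implies these hypotheses with $\eta=1/8$. Unlike (\ref{old}), they allow both $k$ and $p$ to be proportional to $n$.

\subsection{Asymptotic behaviour of RRT-FIRM}
The next theorem is the main result.

\begin{theorem}\label{thm:main}
For all $\eta\in(0,1/2)$ and $\epsilon>0$ there is $n_0(\eta,\epsilon)$ such that the following holds for $n\ge n_0$. Suppose that $\delta^2_{k+\lceil\log n\rceil}\le\frac12-\eta$ and
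\begin{equation}\label{signal}
|g_i|\ge(1+\epsilon)\,\sigma\,\bar\nu_i\big(\sqrt{2\log n}+\sqrt{2\log k}\big)\qquad\text{for all }i\in S .
\end{equation}
Then RRT-FIRM with the parameters (\ref{default}) returns $S$ with probability at least $1-e^{-\sqrt{\log n}}$.
\end{theorem}
\begin{proof}The proof is in Appendix D.\end{proof}

By (\ref{nubound}), $g_{\min}\ge4\sigma\sqrt{\log n}$ is always enough. If $k/\log n\to\infty$, then $\delta^2_{k+\lceil\ell\rceil}=\delta_k^2+o(1)$, so Theorems \ref{thm:finite} and \ref{thm:main} have asymptotically the same design condition.

\subsection{Optimality of the conditions}
\begin{theorem}\label{thm:converse}
The following hold for every estimator $\hat S$, even one that is given $\sigma$ and $k$.\\
a). For $n\ge2k\ge2$ there is a design with $\delta_k^2=1/2$ such that, for every $a>0$, some $\bm\beta$ and some $k$ outliers of magnitude $a$ give $\Prob(\hat S=S)\le1/2$.\\
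b). Fix $\epsilon\in(0,1)$. Take any sequence of designs with $p\le n/2$, any $1\le k\le n/2$, and $a=(1-\epsilon)\sigma\lambda_{n,k}/\sqrt{1-p/n}$. For $\g=a\one_S$,
\[
\lim_{n\to\infty}\ \inf_{\bm\beta,\,|S|=k}\Prob(\hat S=S)=0 .
\]
\end{theorem}
\begin{proof}The proof is in Appendix E.\end{proof}

\begin{corollary}
Consider designs with $\delta^2_{k+\lceil\ell\rceil}\le1/2-\eta$ for a fixed $\eta$, and $k\ge1$. Up to factors $1+o(1)$, the smallest $g_{\min}$ that permits recovery with probability tending to one, uniformly in $\bm\beta$ and $\g$, lies between $\sigma\lambda_{n,k}$ and $\sqrt2\,\sigma\lambda_{n,k}$. It equals\\
1). $\sigma\lambda_{n,k}$, if $\max_iP_{ii}\to0$;\\
2). $\sigma\lambda_{n,k}/\sqrt{1-p/n}$, if $\delta^2_{k+\lceil\ell\rceil}-p/n\to0$.\\
In both cases RRT-FIRM attains it. A design with i.i.d.\ $\mathcal N(0,1)$ entries, $p/n\to\gamma<1/2$ and $k=o(n)$ satisfies the conditions of case 2) in probability.
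\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main}, (\ref{nubound}) and Theorem \ref{thm:converse}b). For a Gaussian design and a fixed unit vector $\bu$, the variable $\bu^\top\bP\bu$ is Beta$(\frac p2,\frac{n-p}2)$. It differs from $p/n$ by more than a fixed amount with probability exponentially small in $n$. For $K=k+\lceil\ell\rceil$, take a $1/4$-net of the unit sphere on each support of size $K$. A union bound over these $\binom nK9^K=e^{o(n)}$ points gives $\max_{|T|=K}\|\bP_{TT}-(p/n)\I\|\to0$ in probability.
\end{proof}

\begin{remark}
Case 1) says that not knowing $\bm\beta$, $\sigma$ and $k$ costs nothing to first order. It allows $k$ proportional to $n$. For a constant predictor, $\delta_k^2=k/n$, and every outlier fraction below one half is covered. Case 2) shows that the factor $(1-\delta_K^2)^{-1/2}$ is optimal at each value of $\delta_K^2$ below $1/2$.
\end{remark}

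\section{Conclusions and future directions}
Outlier supports can be recovered in polynomial time, without noise statistics, under the weakest possible condition on $\delta_k$. For two broad classes of designs this can be done at exactly the smallest possible outlier size. Some questions remain. Outside these classes our bounds may differ by a factor of up to $\sqrt2$. For $k=O(\log n)$, the sharp result uses a stronger design condition than Theorem \ref{thm:finite}. Finally, the proofs give very large $C_\eta$ and $n_0$. We report no simulations and make no claim about performance at small sample sizes.

\section*{Appendix A: Proofs of Lemma \ref{lem:cert} and Lemma \ref{lem:lad}}
\emph{Lemma \ref{lem:cert}.} We have $p/n\le\max_iP_{ii}\le\delta_K^2<1/2$. Some nonzero $\bv\in\spn(\X)$ vanishes on $p-1$ coordinates. Its $K$ largest entries carry at least the fraction $\min\{1,K/(n-p+1)\}$ of $\|\bv\|^2$. Hence $2K\le n-p$.

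Let $\mathcal K$ be the set of vectors supported on $S^c$ with $\|\ba\|_\infty\le1-2\eta$ and $\|\ba\|^2\le K$. Take any nonzero $\bv\in\spn(\X)$, and let $T$ index its $K$ largest absolute entries. By (\ref{design}), $\|\bv_T\|^2\le(1-2\eta)\|\bv_{T^c}\|^2$. The vector $\ba=\|\bv_T\|_1\I_{T^c}\bv/\|\bv_{T^c}\|^2$ satisfies
\[
\ba^\top\bv=\|\bv_T\|_1,\qquad\|\ba\|^2\le K,\qquad
\|\ba\|_\infty\le\frac{\|\bv_T\|_1\min_{i\in T}|v_i|}{\|\bv_{T^c}\|^2}\le1-2\eta .
\]
Since $|S\setminus T|\le|T\setminus S|$, we can move its entries on $S\setminus T$ to distinct positions in $T\setminus S$, matching the signs of $\bv$. This does not decrease $\ba^\top\bv$. Therefore
\[
\max_{\ba\in\mathcal K}\ba^\top\bv\ge\|\bv_T\|_1\ge\|\bv_S\|_1\ge\bs^\top\bv_S\qquad\text{for all }\bv\in\spn(\X).
\]
So no hyperplane strictly separates $\X_S^\top\bs$ from the compact convex set $\X^\top\mathcal K$, and $\X_S^\top\bs=\X^\top\ba$ for some $\ba\in\mathcal K$. Let $\ba^{\bs}$ equal $\bs$ on $S$ and $-\ba$ on $S^c$. \hfill$\square$

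\emph{Lemma \ref{lem:lad}.} Put $\bv=\g+\w-\br^0\in\spn(\X)$. Optimality of LAD gives $\|\g+\w-\bv\|_1\le\|\g+\w\|_1$, so $\|\bv_{S^c}\|_1-\|\bv_S\|_1\le2\|\w\|_1$. Lemma \ref{lem:cert} gives $\|\bv_S\|_1\le(1-2\eta)\|\bv_{S^c}\|_1$. Together these yield $\|\bv\|_1\le2\|\w\|_1/\eta$. By Gaussian concentration, $\|\w\|_1\le3n\sigma$ with probability at least $1-e^{-2n}$, and then (\ref{init}) holds.

Let $\hat\sigma_0$ be $\hat\sigma$ before rounding. As $k\le(n-p)/2$, at least $(n-p)/4\ge n/8$ inliers have $|r_j^0|\ge\hat\sigma_0$. On the same event, $\hat\sigma_0\le8\|\w-\bv\|_1/n\le60\sigma/\eta$.

For the lower bound, some set $J$ with $|J|\ge p+n/8$ has $|r^0_j|\le\hat\sigma_0$ for all $j\in J$. So $\y_J$ lies within $\sqrt n\hat\sigma_0$ of $\spn(\X_J)$. For fixed $J$, this distance is the norm of a Gaussian vector of dimension $m\ge n/8$ and covariance $\sigma^2\I$. Its density is at most $(2\pi\sigma^2)^{-m/2}$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. For small $c_0$, the distance is thus at most $c_0\sigma\sqrt n$ with probability at most $(ec_0^2n/m)^{m/2}\le(8ec_0^2)^{n/16}$. Choose $c_0$ so that $2^n$ times this is at most $e^{-2n}$. \hfill$\square$

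\section*{Appendix B: Proof of Lemma \ref{lem:track}}
Put $A=10\eta^{-5/2}$ and $\kappa=\eta^{3/2}/A$. Then $\kappa\le1/2$, $\kappa\eta/2=5/A^2$ and $\zeta\le1/(4A^2)$. In particular,
\begin{equation}\label{zeta}
(1+\zeta)^2(1-A^{-2})\le(1-\zeta)^2 .
\end{equation}
The difference $\bv^m=\br^m-\g-\z^m$ lies in $\spn(\X)$ and obeys
\[
\bv^{m+1}=\bP\be,\qquad\be=\Theta_{\tau_m}(\br^m)-\g-\Theta^*_{\tau_m}(\z^m).
\]

We first show by induction that $\|\bv^m\|\le A\tau_m\sqrt K$. For $m=0$ this follows from (\ref{init}) and $\tau_0\ge n\sigma$. Assume it for some $m<N$. Write $\bv=\bv^m$, $t=\tau_m$ and $F=(S\cup R_m)^c$. The properties of $\Theta_t$ give
\[
|e_j|\le
\begin{cases}
|v_j|+t,& j\in S,\\
(1+\zeta)|v_j|,& j\in R_m,\\
(1+\zeta)\big(|v_j|-(1-\zeta)t\big)_+,& j\in F.
\end{cases}
\]
Let $\varphi(x)=x^2-(|x|-(1-\zeta)t)_+^2$, which equals $\max_{0\le b\le(1-\zeta)t}(2b|x|-b^2)$. Then
\begin{equation}\label{e1}
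(1+\zeta)^{-2}\|\be\|^2\le\|\bv\|^2+2t\|\bv_S\|_1+Kt^2-\sum_{j\in F}\varphi(v_j).
\end{equation}
The set $T=\{j:\kappa|v_j|>\eta t\}$ has at most $\eta K$ elements. Hence $\delta(S\cup T)^2\le(1+\eta)(\frac12-\eta)\le\frac12-\frac\eta2$, and C1 gives
\begin{equation}\label{mass}
\|\bv_{F\setminus T}\|^2\ge\tfrac\eta2\|\bv\|^2 .
\end{equation}
Let $\ba$ be the certificate for the signs of $\bv_S$. From $\ba^\top\bv=0$ and C1,
\[
\sum_{j\in F}|a_j||v_j|\ge\|\bv_S\|_1-\zeta\sqrt K\|\bv\|.
\]
In the maximum defining $\varphi(v_j)$, take $b=t|a_j|+\kappa|v_j|1_{\{j\notin T\}}$. This is allowed because $b\le(1-\eta)t$. Using $(x+y)^2\le2x^2+2y^2$ and $2\kappa-2\kappa^2\ge\kappa$, we get
\[
\sum_{j\in F}\varphi(v_j)\ge2t\|\bv_S\|_1-2\zeta t\sqrt K\|\bv\|-2Kt^2+\kappa\|\bv_{F\setminus T}\|^2 .
\]
Substitute this and (\ref{mass}) in (\ref{e1}):
\[
(1+\zeta)^{-2}\|\be\|^2\le(1-5A^{-2})\|\bv\|^2+3Kt^2+2\zeta t\sqrt K\|\bv\|
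\le(A^2-2+2\zeta A)Kt^2\le(A^2-1)Kt^2 .
\]
By (\ref{zeta}), $\|\bv^{m+1}\|\le(1-\zeta)At\sqrt K\le A\tau_{m+1}\sqrt K$. This completes the induction.

Now let $2N_1\le m<N$, so that $t=\tau$. If $i\in S$ and $\Theta_\tau(r_i^m)\ne r_i^m$, then $|r^m_i|<2\tau/\zeta$, and C2 forces $|v_i|>\tau/\zeta$. Hence $|e_i|\le(1+\zeta)|v_i|$ on all of $S$, and the terms $2t\|\bv_S\|_1+Kt^2$ can be dropped from (\ref{e1}). Taking $b=\kappa|v_j|1_{\{j\notin T\}}$ and using (\ref{mass}) gives $\|\be\|^2\le(1+\zeta)^2(1-5A^{-2})\|\bv\|^2$. Thus $\|\bv^{m+1}\|\le(1-\zeta)\|\bv^m\|$, and
\[
\|\bv^N\|\le(1-\zeta)^{N_1}A\tau\sqrt K\le(\zeta/n)^2A\tau\sqrt n\le\zeta\tau/n .\tag*{$\square$}
\]

\section*{Appendix C: Proof of Lemma \ref{lem:oracle}}
By scaling we take $\sigma=1$. Throughout, $n$ is large in terms of $\eta$, and implied constants depend only on $\eta$. Put $\vartheta=\exp(-\ell^{1/3})$, which decays faster than every power of $1/\ell$.

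\subsection*{A. Thin sets}
Let $\bH=\X(\X_{S^c}^\top\X_{S^c})^{-1}\X^\top$, so that $\|\bH\|\le2$. Join distinct $i,j\in[n]$ by an edge if $P_{ij}^2+H_{ij}^2>\ell^{-8}$. Splitting along a graph of strong dependence is an idea from \cite{JZZ}; here the graph is used only in the analysis.

All degrees are at most $Q=5\ell^8$. A given vertex lies in at most $Q^{2(m-1)}$ connected sets of size $m$, since each is traced by a walk around a spanning tree. Let $\bP^\circ$ and $\bH^\circ$ be $\bP$ and $\bH$ with the diagonal and edge entries set to zero. The symmetric matrix $\bP-\bP^\circ$ has rows of $l_1$ norm at most $\sqrt{Q+1}$. Hence $\|\bP^\circ\|^2\le(1+\sqrt{Q+1})^2\le6\ell^8$.

Call $R\subseteq S^c$ \emph{thin} if
\begin{equation}\label{thin}
\sum_{j\in R}b_j\le\ell^{-1/3}\big(\vartheta\|\bb\|_1+x\big)
\end{equation}
for each of the following pairs $(\bb,x)$, in all of which $\bb\in[0,1]^n$.
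\begin{itemize}
\item[T1)] $\bb=\one_{[n]}$ and $x=2\ell$.
\item[T2)] $\bb=\one_V$ and $x=4\ell+2|V|\log Q$, for each connected set $V$.
\item[T3)] $b_j=\ell^8((P^\circ_{ij})^2+(H^\circ_{ij})^2)$ and $x=3\ell$, for each $i\in[n]$.
\item[T4)] $b_j=(a^{\bs}_j)^21_{\{j\notin S\}}$ and $x=k+2\ell$, for each $\bs$.
\item[T5)] $\bb=\one_J$ and $x=6\ell\|\bu\|_0$, for each nonzero $\bu\in\{0,\pm1\}^n$ and each $m\in[n]$. Here $J=J(\bu,m)$ indexes the $m$ largest absolute entries of $\bP^\circ\bu$, with ties broken by index.
\end{itemize}
These pairs depend only on $(\X,S)$. In each of the five families, the numbers $e^{-x}$ sum to at most $n^{-2}$.

\begin{lemma}\label{lem:spread}
If a random set $R\subseteq S^c$ satisfies $\Prob(B\subseteq R)\le\vartheta^{2|B|}$ for all $B$, then it is thin with probability at least $1-5n^{-2}$.
\end{lemma}
\begin{proof}
By convexity, $\exp(\ell^{1/3}b_j)\le1+b_j/\vartheta$. Expanding the product gives
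\[
\mathbb E\exp\Big(\ell^{1/3}\sum_{j\in R}b_j\Big)\le\mathbb E\prod_{j\in R}(1+b_j/\vartheta)\le\prod_{j}(1+\vartheta b_j)\le e^{\vartheta\|\bb\|_1}.
\]
So (\ref{thin}) fails for a given pair with probability at most $e^{-x}$.
\end{proof}

The last assertion of the next lemma is an analogue, for dependent selections, of random submatrix bounds such as those in \cite{Tr}. Its proof uses Maurey's sampling argument.

\begin{lemma}\label{lem:thin}
Let $R$ be the union of two thin sets, and let $L=20\ell^{2/3}$. Then:\\
i). $|R|\le\vartheta n$, and $\|\ba^{\bs}_R\|\le\zeta\sqrt K$ for all $\bs$.\\
ii). For each $i$, every connected subset of $R\cup\{i\}$ has at most $L$ elements.\\
iii). For each $i$, $\sum_{j\in R}((P^\circ_{ij})^2+(H^\circ_{ij})^2)\le\ell^{-7}$.\\
iv). $\delta(R)^2\le1/2$.
\end{lemma}
\begin{proof}
The set $R$ satisfies (\ref{thin}) with the right side doubled. T1 bounds $|R|$, and T4 gives $\|\ba_R^{\bs}\|^2\le6K\ell^{-1/3}\le\zeta^2K$. For connected $V\subseteq R\cup\{i\}$, T2 gives $|V|-1\le|V|/2+8\ell^{2/3}$, which proves ii). T3 gives iii), since there $\|\bb\|_1\le5\ell^8$.

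For iv), we first show that $\mu=\|\bP^\circ_{RR}\|$ is small. Take $\bu,\bu'\in\{0,\pm1\}^n$ supported in $R$, with $1\le t=\|\bu\|_0\le t'=\|\bu'\|_0$. Form $\tilde\bu$ by keeping each entry of $\bu$ independently with probability $\ell^{-4}$. Then $\mathbb E\|\tilde\bu\|_0=t\ell^{-4}$, and iii) gives $\mathbb E\|(\bP^\circ\bu-\ell^4\bP^\circ\tilde\bu)_R\|^2\le t\ell^{-3}$. So some outcome satisfies both
\[
\|\tilde\bu\|_0\le2t\ell^{-4}\qquad\text{and}\qquad\|(\bP^\circ\bu-\ell^4\bP^\circ\tilde\bu)_R\|^2\le2t\ell^{-3}.
\]
For this outcome, $\|\ell^4\bP^\circ\tilde\bu\|^2\le12t\ell^{12}$. Let $J=J(\tilde\bu,\min\{n,\lceil t'\ell^{15}\rceil\})$, or $J=\emptyset$ if $\tilde\bu={\bf0}$. Outside $J$, the entries of $\ell^4\bP^\circ\tilde\bu$ have magnitude at most $\sqrt{12t/t'}\,\ell^{-3/2}$. By T5,
\[
|J\cap R|\le2\ell^{-1/3}\big(2\vartheta t'\ell^{15}+12t\ell^{-3}\big)\le t'\ell^{-3}.
\]
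Split $\bu'^\top\bP^\circ\bu$ into three terms: the part on $J$, the sampling error off $J$, and the contribution of $\ell^4\bP^\circ\tilde\bu$ off $J$. This gives
\[
|\bu'^\top\bP^\circ\bu|\le\sqrt{tt'}\,\ell^{-3/2}(\mu+\sqrt2+\sqrt{12})\le\sqrt{tt'}\,\ell^{-3/2}(\mu+5).
\]
By symmetry, the same bound holds when $t>t'$.

A unit vector on $R$ with sorted magnitudes $x_1\ge x_2\ge\cdots$ equals $\sum_t(x_t-x_{t+1})\bu^t$, where $\bu^t$ is the sign pattern of its $t$ largest entries. Moreover,
\[
\sum_t(x_t-x_{t+1})\sqrt t=\sum_tx_t(\sqrt t-\sqrt{t-1})\le\Big(\sum_{t\le n}1/t\Big)^{1/2}\le\sqrt{1+\ell}.
\]
Hence $\mu\le(1+\ell)\ell^{-3/2}(\mu+5)$, and so $\mu=O(\ell^{-1/2})$.

Partition $R$ into connected components. Each has at most $L\le K$ elements, so the block diagonal part of $\bP_{RR}$ has norm at most $\delta_K^2$. The remainder equals $\bP^\circ_{RR}$ minus its own block diagonal part, and has norm at most $2\mu$. Thus $\delta(R)^2\le\frac12-\eta+2\mu\le\frac12$.
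\end{proof}

\subsection*{B. The exceedance sets are thin}
We need one consequence of Gaussian concentration. Let $G=-G$ be a Borel subset of $\R^n$, and let $f$ be odd and $\Lambda$-Lipschitz on $G$. Then
\begin{equation}\label{conc}
\Prob(\w\in G,\ f(\w)>x)\le e^{-x^2/(2\Lambda^2)},\qquad x>0.
\end{equation}
Indeed, $\tilde f(\w)=\inf_{\bu\in G}\{f(\bu)+\Lambda\|\w-\bu\|\}$ is a $\Lambda$-Lipschitz extension of $f$. The function $(\tilde f(\w)-\tilde f(-\w))/2$ is another such extension, and it has mean zero. Every mean zero $\Lambda$-Lipschitz function of $\w$ obeys the stated tail bound \cite[Theorem 5.6]{BLM}.

If $R$ and $R'$ are thin, then $\delta(S\cup R\cup R')^2\le1-\eta$ by Lemma \ref{lem:thin}. Suppose the entries of $\z$ and $\z'$ on $S^c$ exceed $t$ in magnitude only within $R$ and $R'$ respectively. Then
\begin{equation}\label{contract}
\|\bP(\Theta^*_t(\z)-\Theta^*_t(\z'))\|\le(1+\zeta)\sqrt{1-\eta}\,\|\z-\z'\|\le(1-\eta/4)\|\z-\z'\|.
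\end{equation}
Let $G_m$ be the set of $\w$ for which $R_0,\dots,R_{m-1}$ are thin, with $G_0=\R^n$. These sets are symmetric. Put $\Lambda=4/\eta$. Since $1+(1-\eta/4)\Lambda=\Lambda$, induction with (\ref{contract}) shows that $\w\mapsto\z^m$ is $\Lambda$-Lipschitz on $G_m$.

If $B\subseteq R_m$ is nonempty, one of the $2^{|B|}$ signed sums of $\z^m_B$ exceeds $\zeta\tau|B|$. Each sum is odd and $\Lambda\sqrt{|B|}$-Lipschitz on $G_m$. Since $\zeta^2\tau^2\ge c_0^2\ell^{3/8}$, (\ref{conc}) gives
\[
\Prob(\w\in G_m,\ B\subseteq R_m)\le\big(2e^{-\zeta^2\tau^2/(2\Lambda^2)}\big)^{|B|}\le\vartheta^{2|B|}.
\]
Apply Lemma \ref{lem:spread} to the random set that equals $R_m$ on $G_m$ and is empty otherwise. This yields $\Prob(G_m\setminus G_{m+1})\le5n^{-2}$. So $G=G_{N+1}$ has probability at least $1-1/n$, and C1 holds on $G$.

Write $\z=\z^N$ and $\bd=\I_{S^c}\Theta_\tau(\z)$. On $G$, the vector $\bd$ is odd, $2\Lambda$-Lipschitz and supported in $R_N$. By Lemma \ref{lem:thin}iii), each entry of $\bH^\circ\bd$ is $2\Lambda\ell^{-7/2}$-Lipschitz on $G$. By (\ref{conc}), after discarding a further event of probability at most $1/n$,
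\begin{equation}\label{sup}
\max_{m\le N}\|\z^m\|_\infty\le\Lambda\sqrt{6\ell},\qquad\|\bH^\circ\bd\|_\infty=O(\ell^{-3}).
\end{equation}

For $N_1\le m\le N$, (\ref{contract}) and (\ref{sup}) give $\|\z^{m+1}-\z^m\|\le n(1-\eta/4)^{m-N_1}$. Since $N_1/\ell\to\infty$, we obtain $\|\z^m-\z\|\le1/n$ for $2N_1\le m\le N+1$.

Let $\bm\psi=\I_{S^c}\z-\bd$. As $\M\z=\M\w$, we have $\z^{N+1}-\z=-\bP\bm\psi$. Hence $\|\bH\bm\psi\|=\|\bH\bP\bm\psi\|\le2/n$. Also $\bH\I_{S^c}$ fixes $\w-\z\in\spn(\X)$. Rearranging this identity gives
\begin{equation}\label{fixed}
\z=\bm\xi+\bH\bd+\bH\bm\psi,\qquad\bm\xi=(\I-\bH\I_{S^c})\w .
\end{equation}

\subsection*{C. Analysis of individual residuals}
Let $U=S\cup E$ be as in Lemma \ref{lem:oracle}. Then $\supp(\bd)\subseteq E$, $|E|\le\vartheta n$ and $\delta(U)^2\le1-\eta$.

For each fixed $E$ with the last two properties, $m=n-p-|U|\ge n/5$ and $m\,s(U)^2\sim\chi^2_m$. Thus $\Prob(|s(U)^2-1|>1/\ell)\le2\exp(-n/(40\ell^2))$. There are at most $\exp(\vartheta n\log(e/\vartheta))=\exp(o(n/\ell^2))$ such sets. So a) holds outside an event of probability $1/n$.

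For a connected set $V$ with $|V|\le L$, let $\bm\Pi_V$ project onto the span of the rows of $\I-\bH\I_{S^c}$ indexed by $V$. It is deterministic and has rank at most $L$, so $\Prob(\|\bm\Pi_V\w\|>\sqrt L+\sqrt{2x})\le e^{-x}$. Each vertex lies in at most $Q^{2L}\le\exp(\ell^{0.7})$ such sets. Take $x=\ell+2\ell^{0.7}$ and, if $k\ge1$, also $x=\log k+2\ell^{0.7}$. Outside an event of probability $2\exp(-\ell^{0.7})$, all such $V$ satisfy
\begin{equation}\label{chi}
\|\bm\Pi_V\w\|\le
\begin{cases}
\sqrt{2\ell}+3\ell^{0.35}&\text{always},\\
\sqrt{2\log k}+3\ell^{0.35}&\text{if }V\cap S\neq\emptyset .
\end{cases}
\end{equation}
The events discarded so far have total probability at most $3\exp(-\ell^{0.7})$. The rest of the proof is deterministic.

Fix $i\in U$. If $i\in E$ and $d_i\ne z_i$, then $|z_i|<2\tau/\zeta=O(\ell^{5/16})$ and b) holds. So assume that $i\in S$ or $d_i=z_i$. Let $V$ be the component of $i$ in the graph induced on $E\cup\{i\}$, and put $B=V\cap E$. Then $|V|\le L$, and hence $|S\cup B|\le K$.

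Let $\D$ be diagonal, with $D_{jj}=d_j/z_j\in[0,1]$ on $B$ and zero elsewhere. Then (\ref{fixed}) reads
\[
(\I-\bH\D)\z=\bm\xi+{\bf f},\qquad{\bf f}=\bH\I_{E\setminus B}\bd+\bH\bm\psi .
\]
No edge joins $V$ to $E\setminus B$. So for $l\in V$, by (\ref{sup}) and $|H^\circ_{lj}|\le\ell^{-4}$,
\[
f_l=(\bH^\circ\bd)_l-\sum_{j\in B}H^\circ_{lj}d_j+(\bH\bm\psi)_l=O(\ell^{-2}).
\]
Thus $\|{\bf f}_V\|=O(1/\ell)$.

Put $\W=\I_{S^c}-\D$ and $\tilde\bH=\X(\X^\top\W\X)^{-1}\X^\top$. We have $\I_{(S\cup B)^c}\preceq\W\preceq\I$ and $W_{ii}=0$. In particular $\|\tilde\bH\|\le2$. The resolvent identity $\tilde\bH=\bH+\tilde\bH\D\bH$ implies
\[
(\I+\tilde\bH\D)(\I-\bH\D)=\I,\qquad
(\I+\tilde\bH\D)(\I-\bH\I_{S^c})=\I-\tilde\bH\W .
\]
Let ${\bf c}^\top$ be row $i$ of $\I-\tilde\bH\W$. Row $i$ of $\I+\tilde\bH\D$ is supported in $V$ and has norm at most $3$. The two identities therefore give $z_i={\bf c}^\top\w+O(1/\ell)$, and they show that ${\bf c}$ lies in the range of $\bm\Pi_V$. Since $W_{ii}=0$ and $\W^2\preceq\W$,
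\[
\|{\bf c}\|^2=1+(\tilde\bH\W^2\tilde\bH)_{ii}\le1+\tilde H_{ii}\le\nu_i(S\cup B)^2 .
\]
Consequently, although ${\bf c}$ depends on $\w$,
\[
|z_i|\le\nu_i(S\cup B)\,\|\bm\Pi_V\w\|+O(1/\ell).
\]
We have $\nu_i(S\cup B)\le\nu_i(U)$, and $\nu_i(S\cup B)\le\bar\nu_i$ when $i\in S$. So (\ref{chi}) proves b) and the first part of c).

Finally, let $i\in S$. The Woodbury identity gives
\[
\nu_i(U)^2=1+H_{ii}+\bH_{\{i\}E}(\I-\bH_{EE})^{-1}\bH_{E\{i\}},
\qquad\|\bH_{EE}\|\le\frac{\delta(E)^2}{1-\delta(S)^2}\le1-\eta .
\]
By Lemma \ref{lem:thin}iii), the block of $\bH$ between $V$ and $E\setminus B$ has Frobenius norm at most $\sqrt{L\ell^{-7}}\le\ell^{-3}$. Set this block and its transpose to zero. The bound on $\|\bH_{EE}\|$ is preserved, so the formula changes by $O(\ell^{-3})$. Its new value is $\nu_i(S\cup B)^2\le\bar\nu_i^2$. Hence $\nu_i(U)\le\bar\nu_i+1/\ell$. \hfill$\square$

\section*{Appendix D: Proofs of Theorem \ref{thm:finite} and Theorem \ref{thm:main}}
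\emph{Theorem \ref{thm:finite}.} Take $K=k$. Define $\bar\z^0=\w$ and $\bar\z^{m+1}=\M\w+\bP\I_S\bar\z^m$. Each $\bar\z^m$ is a linear function of $\w$ with operator norm at most $1/(1-\delta_k)\le4$. With probability at least $1-\alpha$,
\[
\max_{m\le N}\|\bar\z^m\|_\infty\le4\sigma\sqrt{2\log(2n(N+1)/\alpha)} .
\]
Work on this event and that of Lemma \ref{lem:lad}, where $c_0\rho\sigma\le\tau\le120\rho\sigma/\eta$. The ratio $N/\log n$ is bounded in terms of $\eta$. So we can choose $\rho_\eta$ such that $\tau\ge\sigma$ and the displayed bound is at most $\zeta\tau$. By induction, $\z^m=\bar\z^m$ and $R_m=\emptyset$ for all $m\le N$. Thus C1 holds.

With $C_\eta=480\rho_\eta/(\eta\zeta)$ we have $g_{\min}\ge4\tau/\zeta$, so C2 holds too. Lemma \ref{lem:track} gives $\|\br^N-\g\|_\infty\le2\zeta\tau<\tau/2$. Hence $\hat S=U=S$. \hfill$\square$

\emph{Theorem \ref{thm:main}.} On the event of Lemma \ref{lem:lad}, $\hat\sigma$ is a power of two in $[c_0\sigma,120\sigma/\eta]$. The number of such values is bounded in terms of $\eta$. Apply Lemma \ref{lem:oracle} to each of the corresponding deterministic values of $\tau$. For large $n$, all these events hold together with probability at least $1-e^{-\sqrt\ell}$. We may then use the conclusions of Lemma \ref{lem:oracle} for the $\tau$ that the algorithm selects.

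By (\ref{signal}) and part c) with $E=R_N$,
\[
|g_i+z_i^m|\ge(1+\epsilon/2)\sigma\bar\nu_i\sqrt{2\ell}\qquad(i\in S,\ 2N_1\le m\le N).
\]
Since $\tau/\zeta=O(\sigma\ell^{5/16})$, this gives C2. For large $n$ we also have $\tau\ge\sigma$ and $\zeta\le\eta^5/400$. So Lemma \ref{lem:track} yields $\|\br^N-\g-\z^N\|\le\zeta\tau/n$.

It follows that the set $U$ of Step 2 contains $S$ and every $j\notin S$ with $|z^N_j|>\tau$, and that $U\setminus S\subseteq R_N$. Parts a)--c) therefore apply to $U$. For $j\in U\setminus S$,
\[
RR_j\le\sqrt{2\ell}+O(\ell^{0.35})<\sqrt{2\ell}+\sqrt2\,\ell^{7/16}=\Gamma .
\]
For $i\in S$, $RR_i\ge(1+\epsilon/2-o(1))\sqrt{2\ell}>\Gamma$. Hence $\hat S=S$. \hfill$\square$

\section*{Appendix E: Proof of Theorem \ref{thm:converse}}
a). Let $\X=\one_{[2k]}$, so that $\delta_k^2=1/2$. The pairs $(\beta,\g)=(0,a\one_{[k]})$ and $(a,-a\one_{[2k]\setminus[k]})$ give the same law of $\y$ but have different supports.

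b). We reduce to the Gaussian sequence model, whose threshold is known \cite{BNST}. The reduction uses a theorem of Bourgain and Tzafriri \cite{BT}: for each $\theta>0$ there is $c(\theta)>0$ such that every $m\times m$ matrix with zero diagonal and norm at most one has a principal submatrix of order at least $c(\theta)m$ and norm at most $\theta$.

Fix $\theta>0$ with $(1-\epsilon)\sqrt{1+3\theta}<1$. The diagonal of $\M$ has mean $1-p/n\ge1/2$. By Markov's inequality, at least $\theta n/(1+\theta)$ indices have $M_{jj}\le(1+\theta)(1-p/n)$. The off-diagonal part of $\M$ on these indices has norm at most one. The cited theorem gives a set $J$, of size between a positive constant times $n$ and $n/2$, with
\[
\|\M_{JJ}\|\le\mu:=(1+3\theta)(1-p/n).
\]

Let $k'=\lceil k/\ell\rceil$. Fix $S_0\subseteq J^c$ of size $k-k'$ and reveal it to the estimator. Put $S=S_0\cup S_1$, where $S_1$ is uniform among the $k'$-subsets of $J$. Independently draw $\X\bm\beta\sim\mathcal N({\bf0},v\bP)$. Given $S_1$, the vectors $\bP\y$ and $\M\y$ are independent. As $v\to\infty$ with $n$ fixed, the total variation distance between the laws of $\bP\y$ for any two values of $S_1$ tends to zero. So the infimum in b) is at most the best average success probability of a rule that sees only $\M(a\one_{S_1}+\w)$.

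This observation can be simulated from $\y'=\sqrt\mu\,a\one_{S_1}+\w'\in\R^J$, where $\w'\sim\mathcal N({\bf0},\sigma^2\I)$. Indeed, ${\bf F}=\M_{[n]J}/\sqrt\mu$ has norm at most one and its range lies in that of $\M$, so ${\bf F}{\bf F}^\top\preceq\M$. Adding independent $\mathcal N({\bf0},\sigma^2(\M-{\bf F}{\bf F}^\top))$ noise to ${\bf F}\y'$ gives the required law.

The Bayes rule based on $\y'$ selects its $k'$ largest entries. Standard asymptotics of Gaussian maxima give
\[
\max_{j\in J\setminus S_1}y'_j=\sigma\sqrt{2\ell}+o_P(\sigma\sqrt\ell),\qquad
\min_{i\in S_1}y'_i=\sqrt\mu\,a-\sigma\sqrt{2\log k}+o_P(\sigma\sqrt\ell).
\]
Since $\sqrt\mu\,a=(1-\epsilon)\sqrt{1+3\theta}\,\sigma\lambda_{n,k}$, the maximum exceeds the minimum with probability tending to one. The Bayes rule then fails. \hfill$\square$

\end{document}
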